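\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}

\title{Low-Rank Dynamic Systems Identification with Adaptive Input Design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many samples are needed to identify a low-rank linear system when the inputs may depend on past observations. The system is stable and fully observed, has $n$ states, $m$ inputs and a coefficient matrix of rank at most $r$, and is driven by standard Gaussian noise. Restarts are allowed, the input energy is that of standard white noise, and the target is the transfer function $G$ at a fixed $H_\infty$ accuracy. There are two results. \emph{(i)} For large $n$, $r\le\min\{m,n^{0.9}\}$, and fixed norm and stability bounds, the minimax sample size has order $m+rn/m+\sqrt{rn\log n}$. The best open-loop design needs order $m+n$. \emph{(ii)} Suppose that the rank is fixed, $\sqrt{n/\log n}\ll m\ll\sqrt{n\log n}$, the system does not split into orthogonal subsystems, and its gain peaks at frequency $0$ or $\pi$. Then there is a sharp threshold at $\sqrt{2n\log n}/\|G\|_\infty^2$ samples. Slightly above it, a feedback experiment identifies $G$. Slightly below it, for a randomly oriented system, no experiment finds even one direction correlated with the reachable space. Without the condition on the peak, the two bounds differ by a factor of at most four.
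\end{abstract}

\section{Introduction}\label{sec1}

Many modern systems have far more state variables than there are samples available to identify them. The usual remedy is a structural constraint, and low rank is among the most common. Rank and nuclear norm penalties are well understood for matrix recovery and multivariate regression \cite{rfp,bsw,nw}.

This paper concerns a linear system with $n$ states, $m$ inputs and a coefficient matrix $[A,B]$ of rank at most $r$. Li \cite{li} asked how many samples such a system requires under high-dimensional scaling. Using independent restarts, sub-Gaussian inputs and a nuclear norm penalty, that work obtains an operator norm error $\mathcal O(\sqrt{(n+m)/N})$ once the sample size $N$ is a multiple of $n+m$. Related guarantees are known for least squares with one or several trajectories \cite{sim,dean,tu} and for rank-adaptive estimators \cite{zjp}. These results do not reach the regime $N\ll n$ that motivates the low-rank model. Restricted isometry arguments cannot reach it either, since a measurement matrix with $N<n+m$ rows annihilates some matrix of rank one.

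The remaining freedom is the choice of inputs. Wagenmaker and Jamieson \cite{wj} gave an adaptive design for estimating $A$ that is optimal, up to constants, as the failure probability tends to zero. Their finite-time analysis needs a number of samples at least proportional to $n$. Ito and Proutiere \cite{ip} adaptively optimize the covariance of a noise excitation. Repeated experiments have also been used to run power iterations for the gain of a system \cite{wsh}. For low-rank bandits, where each sample is a scalar, the noisy power method \cite{hp} and related schemes improve polynomially on non-adaptive sampling \cite{huang,lh}, and lower bounds on the initial search are proved in \cite{raj}. For noiseless matrix-vector products, the lack of a transpose forces as many queries as there are columns \cite{hht}. To our knowledge, the optimal sample size for low-rank systems under adaptive inputs has not been determined.

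We determine it for stable systems with standard Gaussian noise, when restarts are allowed and the transfer function $G$ is to be estimated to a fixed accuracy. At the input energy of white noise, and for $r\le\min\{m,n^{0.9}\}$, adaptivity replaces $n+m$ by
\begin{equation}\label{rate}
\mathcal R:=m+\frac{rn}{m}+\sqrt{rn\log n}.
\end{equation}
Every term is necessary, including the logarithm (Theorem \ref{th1}). For example, a system of bounded rank with $\sqrt n$ inputs needs order $\sqrt{n\log n}$ samples instead of order $n$. For fixed rank we also find the constant, under the conditions in part (ii) of the abstract. The passage from no recovery to full recovery occurs at $\sqrt{2n\log n}/\|G\|_\infty^2$ samples (Theorems \ref{th2} and \ref{th3}, Corollary \ref{cor1}).

The experiment first forms an open-loop estimate whose error is much larger than the system itself. It then closes a positive feedback loop through the transpose of this estimate. The loop is a noisy power iteration of the kind studied in \cite{oja,hp,huang}. Reusing one estimate in all iterations puts the logarithm under the square root. For the lower bounds, we integrate out the orientation of the state space, which leaves an explicit Wishart likelihood under any adaptive design. We then integrate by parts as in the van Trees inequality \cite{gl}. The dependence on $r$ comes from a determinant potential, an idea used in \cite{ser} for principal component analysis. The constant comes from splitting the energy of an arbitrary design into an exploring part and an amplifying part, whose product controls the growth of the signal.

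Section \ref{sec2} describes the model and the admissible experiments. Section \ref{sec3} states and proves the results, and Section \ref{sec4} discusses their scope. Two lemmas are proved in the Appendix.

\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_\F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, $\sigma_j$ for the $j^{th}$ largest singular value, and $e_i$ for the coordinate vectors. A matrix is \emph{orthonormal} if its columns are, and \emph{standard Gaussian} if its entries are independent $\mathcal N(0,1)$. We set $\|G\|_\infty=\sup_{|\lambda|=1}\|G(\lambda)\|$. The positive constants $c,C$ may change from line to line and depend only on quantities declared fixed. The notation $f\asymp g$ means $cg\le f\le Cg$, and $f\ll g$ means $f/g\to0$. All limits are as $n\to\infty$, and $o_P,\mathcal O_P$ are uniform over the systems or experiments considered.

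\section{Problem formulation}\label{sec2}

Consider the system $x(t+1)=Ax(t)+Bu(t)+w(t)$ with $A\in\R^{n\times n}$ and $B\in\R^{n\times m}$. An \emph{experiment with $N$ samples} observes
\begin{equation}\label{model}
x_t=Ax_t^-+Bu_t+w_t,\qquad x_t^-\in\{x_{t-1},0\},\qquad t=1,\dots,N,
\end{equation}
where $x_0=0$ and the $w_t$ are independent $\mathcal N(0,I_n)$. The choice $x_t^-=0$ is a restart. This choice and the input $u_t$ may depend on $x_1,\dots,x_{t-1}$ and on an independent random seed. The experiment is \emph{open-loop} if they depend on the seed only. On every outcome we require
\begin{equation}\label{energy}
\sum_{t=1}^N\|u_t\|^2\le mN .
\end{equation}
This is the mean energy of standard white noise. A known noise variance $\sigma_w^2$ and an input power $\sigma_u^2$ per channel are covered by replacing $B$ with $\sigma_uB/\sigma_w$.

Fix $K\ge1$ and $\varrho\in(0,1)$, and define
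\[
\mathcal C(n,m,r)=\big\{(A,B):\ \rank[A,B]\le r,\ \|B\|\le K,\ \|A^j\|\le K\varrho^j\text{ for all }j\ge0\big\}.
\]
The target is $G(\lambda)=(\lambda I-A)^{-1}B$. Fix $\varepsilon\in(0,1/10]$. Let $N_{\rm ad}$ be the least $N$ for which some experiment and estimator achieve $\|\widehat G-G\|_\infty\le\varepsilon$ with probability at least $0.9$ on every system in $\mathcal C(n,m,r)$. Define $N_{\rm ol}$ in the same way for open-loop experiments. An experiment can be padded with zero inputs, so impossibility at one sample size implies impossibility at all smaller ones.

\section{Theoretical results}\label{sec3}

Let $U\in\R^{n\times k}$ be an orthonormal basis of the sum of the column space of $[A,B]$ and the row space of $A$. Let $V\in\R^{m\times d}$ be an orthonormal basis of the row space of $B$. Then $k\le2r$, $d\le r$, and
\begin{equation}\label{core}
A=UA_0U^T,\qquad B=UB_0V^T,\qquad G=UG_0V^T,
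\end{equation}
where $G_0(\lambda)=(\lambda I-A_0)^{-1}B_0$. Whenever \eqref{core} holds with orthonormal $U,V$, we call $(A_0,B_0)$ a \emph{core} of the system. We use the following facts throughout.

\begin{lemma}[{\cite[Theorem II.13]{ds}, \cite[Proposition 10.4]{hmt}}]\label{lem1}
Let $\Xi\in\R^{a\times b}$ be standard Gaussian with $a\ge b$. With probability at least $1-2e^{-t^2/2}$, all its singular values lie within $\sqrt b+t$ of $\sqrt a$. If $a\ge2b+4$, then $\mathbb P[\sigma_b(\Xi)\le s\sqrt a]\le(2es)^{a-b}$ for all $s>0$.
\end{lemma}

Our experiments are built from two operations.

\begin{definition}\label{def1}
(Query and scan). A \emph{waveform} is a pair of unit vectors $p,q\in\R^L$. Its matrix is $\Theta=\sum_{s\le t}q_tp_sA^{t-s}B$. A \emph{query} of $\Theta$ at $z$, where $\|z\|\le1$, with duration $\tau$ consists of $\tau/L$ runs of length $L$. Each run starts from zero and uses the inputs $\sqrt{mL}\,p_tz$. Adding the vectors $\sum_tq_tx_t$ over the runs and dividing by $\sqrt{\tau/L}$ gives
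\[
y=\sqrt{\tau m}\,\Theta z+\xi,\qquad \xi\sim\mathcal N(0,\Gamma)\text{ independent of the past}.
\]
A \emph{scan} with duration $D$ queries each of $e_1,\dots,e_m$ with duration $D/m$. It gives $Y=\sqrt D\,\Theta+\Xi$, where $\Xi$ has independent $\mathcal N(0,\Gamma)$ columns.
\end{definition}

Durations are rounded up to multiples of $L$ or $mL$. Any sequence of queries obeys \eqref{energy}. We have $\Gamma=\sum_sF_sF_s^T$ with $F_s=\sum_{t\ge s}q_tA^{t-s}$. Hence $\|\Gamma\|\le C$, and $\Gamma-I$ has its range in the span of $U$. The waveform $(e_1,e_{j+1})$ has matrix $A^jB$. For $L=1$ we get $\Theta=B$ and $\Gamma=I$.

\begin{lemma}\label{lem2}
Put $\eta=\varepsilon(1-\varrho)/(3K)$. Let $(A,B)\in\mathcal C(n,m,r)$, and let a known orthonormal $\widehat V\in\R^{m\times\ell}$ satisfy $\|B-B\widehat V\widehat V^T\|\le\eta$. For $\alpha\in(0,1)$, at most $C\alpha^{-2}\ell(1+n/m)$ samples, with inputs depending only on $\widehat V$, give $\|\widehat G-G\|_\infty\le\varepsilon$ with probability at least $1-\alpha$.
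\end{lemma}

\noindent{\bf Proof.} We have $\|G-G\widehat V\widehat V^T\|_\infty\le\varepsilon/3$. Truncating $G=\sum_{j\ge0}\lambda^{-j-1}A^jB$ after a fixed number of terms costs at most another $\varepsilon/3$. Query each retained $A^jB$ at the columns of $\widehat V$ with duration $\tau$. This estimates $A^jB\widehat V$ with mean error at most $C\sqrt{(n+\ell)/(\tau m)}$. Take $\tau=C\alpha^{-2}(1+n/m)$ and apply Markov's inequality. \qed

\medskip
The lower bounds use the \emph{random model}
\begin{equation}\label{random}
A=UA_0U^T,\qquad B=UB_0M^T/\sqrt m .
\end{equation}
Here $A_0\in\R^{k\times k}$ and $B_0\in\R^{k\times d}$ are known, $[U,U_\perp]$ is uniform on the orthogonal group $O(n)$, and $M\in\R^{m\times d}$ is independent of it. We condition on the seed, so the experiment is deterministic. Put
\[
z_t=u_t/\sqrt m,\qquad s_t=U^Tx_t,\qquad \omega_t=U^Tw_t,\qquad W_t=U_\perp^Tw_t,\qquad \Lambda_t=\sum_{i\le t}z_iz_i^T .
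\]
Let $X,Z,S,\Omega,W$ have columns $x_t,z_t,s_t,\omega_t,W_t$. Then $\|Z\|_\F^2\le N$ and $X=US+U_\perp W$. The matrices $\Omega,W$ are standard Gaussian, independent of each other and of $(U,U_\perp,M)$. With $s_t^-=U^Tx_t^-$ we have $s_t=A_0s_t^-+B_0M^Tz_t+\omega_t$, so
\[
S=\cH(M)+S_0 .
\]
Here $\cH(h)$ is the response of the core to the inputs $h^Tz_t$, and $S_0$ is its response to $\Omega$, both with the realized restarts. The matrices $Z,S_0$ and the linear map $\cH$ are measurable with respect to $\cF:=\sigma(X,\Omega)$.

\begin{lemma}\label{lem3}
Let $N+k\le n/4$ with $n$ large, and put $\cW=W^TW$ and $\nu=n-k-N-1$.
\begin{itemize}
\item[(a)] If the unit vectors $y\in\R^n$ and $a\in\R^k$ are functions of $(M,X,\Omega)$, then $|y^TUa|\le3\|S^Ta\|/\sqrt n+o_P(1)$.
\item[(b)] Let $M$ be standard Gaussian. Let $h\in\R^{m\times d}$ and an orthogonal projection $Q$ (possibly zero) be $\cF$-measurable, with $Qh=0$. Put $H=\cH(h)$ and $\cG=\sigma(\cF,QM)$. Then
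\begin{equation}\label{key}
\E\big[\|h\|_\F^2-\langle M,h\rangle^2\,\big|\,\cG\big]\le
\E\Big[\tr H(\nu\cW^{-1}-I)H^T+\frac\nu2\|\cW^{-1}\|^2\|H^TS+S^TH\|_\F^2\,\Big|\,\cG\Big].
\end{equation}
\end{itemize}
\end{lemma}

\noindent{\bf Proof.} See Appendix \ref{appA}. \qed

\medskip
By part (a), a state direction stays hidden until it has carried energy of order $n$. Part (b) limits how quickly an experiment can learn to deliver that energy.

\subsection{Subspace Iteration and the Optimal Sample Size}

We first let the rank grow with the dimension.

\begin{theorem}\label{th1}
Fix $K,\varrho,\varepsilon$ as in Section \ref{sec2}. For all sufficiently large $n$, all $m$, and $1\le r\le\min\{m,n^{0.9}\}$,
\[
N_{\rm ad}\asymp m+\frac{rn}m+\sqrt{rn\log n},\qquad\qquad N_{\rm ol}\asymp m+n .
\]
\end{theorem}

\noindent{\bf Proof.} \emph{Step 1: upper bounds.} Lemma \ref{lem2} with $\widehat V=I_m$ gives $N_{\rm ad}\le N_{\rm ol}\le C(m+n)$. We may therefore assume $\mathcal R\le c'n$ for a small constant $c'$, so that $m\le c'n$ and $r\le c'm$. Enlarge $V$ to have $r$ columns and put $\ell=20r$. We choose a small $\delta>0$ below, and then choose $c'$. The constants in \eqref{scan} and \eqref{contract} do not depend on $\delta$.

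Scan $B$ with duration $D=m\lceil\delta^{-2}+\sqrt{rn\log n}/m\rceil\le n$, obtaining $Y=\sqrt DB+\Xi$. Put $\Delta=\Xi^TB/\sqrt D$. By Lemma \ref{lem1}, with probability at least $0.99$,
\begin{equation}\label{scan}
\|\Delta\|\le C\delta,\qquad\|V^T\Delta\|\le C\delta\sqrt{r/m},\qquad\|Y\|\le C\sqrt n,\qquad\sigma_r(YV)\ge c\sqrt n .
\end{equation}
The last bound follows by projecting away the column space of $B$. Condition on such a scan.

Let $\tau=\lceil n/(\delta^2D)\rceil$, so that $\delta^2/2\le n/(\tau D)\le\delta^2$. Given an orthonormal $\widehat V\in\R^{m\times\ell}$, query $B$ at its columns with duration $\tau$. This gives $Y'=\sqrt{\tau m}\,B\widehat V+\Xi'$. Let $\widehat V_+$ be an orthonormal matrix with $\ell$ columns whose span contains the columns of
\[
F:=\frac{Y^TY'}{\sqrt{D\tau m}}=B^TB\widehat V+\Delta\widehat V+\Phi,\qquad\Phi:=\frac{Y^T\Xi'}{\sqrt{D\tau m}} .
\]
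The kernel of $V^T\widehat V$ has dimension at least $19r$ and is independent of $\Xi'$. Let $\sigma_*$ be the $r^{th}$ singular value of $V^T\Phi$ restricted to this kernel. By \eqref{scan} and Lemma \ref{lem1}, the variable
\[
\chi:=1+\frac{\|\Phi\|}\delta+\frac{\|V^T\Phi\|}{\delta\sqrt{r/m}}+\frac{\delta\sqrt{r/m}}{\sigma_*}
\]
has conditional third moment at most $C$, given the past.

Let $\mathcal V_1$ be spanned by the right singular vectors of $B$ with singular value at least $\eta/2$. Let $\psi(\widehat V)$ be the least $\psi\ge0$ with the following property: for every $v\in\mathcal V_1$, the span of $\widehat V$ contains a vector $v+v'$ with $V^Tv'=0$ and $\|v'\|\le\psi\|v\|$.

Take a unit $v\in\mathcal V_1$. Applying this property to $(B^TB)^\dagger v$ gives $b\in\R^\ell$ with $B^TB\widehat Vb=v$ and $\|b\|\le4\eta^{-2}(1+\psi(\widehat V))$. Then $Fb=v+f$, where
\[
\|f\|\le C\chi\delta\|b\|,\qquad\|V^Tf\|\le C\chi\delta\sqrt{r/m}\,\|b\| .
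\]
Choose $b'\in\ker(V^T\widehat V)$ with $V^T\Phi b'=-V^Tf$ and $\|b'\|\le C\chi^2\|b\|$. Since $B\widehat Vb'=0$, we have $F(b+b')=v+(f+\Phi b')$. The bracket is orthogonal to $V$ and has norm at most $C\chi^3\delta\|b\|$. Hence
\begin{equation}\label{contract}
\E[\psi(\widehat V_+)\mid\text{past}]\le C\delta\,(1+\psi(\widehat V)).
\end{equation}

Start from the span of a standard Gaussian $m\times\ell$ matrix, for which $\E\psi\le C\sqrt m$. If $\delta$ is small, then after $\lceil\log n\rceil$ iterations $\psi\le\eta/(2K)$ with probability at least $0.99$. In that case $\|B-B\widehat V\widehat V^T\|\le\eta/2+K\psi\le\eta$. Apply Lemma \ref{lem2} with $\alpha=0.01$. The total number of samples is at most
\[
D+\ell\tau\lceil\log n\rceil+C\ell(1+n/m)\le C\mathcal R .
\]

\emph{Step 2: the term $m$.} This is the transpose-free obstruction of \cite{hht}. Let $N\le m/2$, $A=0$ and $B=e_1v^T/2$, with $v$ uniform on the unit sphere. Reveal all the numbers $v^Tu_t$. The component $v'$ of $v$ orthogonal to the inputs is still conditionally symmetric in sign. The coordinates of $v$ along the successively orthonormalized inputs have the law of its first coordinates. Thus $\E\|v'\|^2\ge1/2$, and $\|v'\|>1/5$ with probability at least $0.4$. On this event the two signs give matrices more than $2\varepsilon$ apart. Every estimator therefore fails with probability at least $0.2$.

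\emph{Step 3: the terms $rn/m$ and $n$.} Use \eqref{random} with $k=d\le r$, $A_0=0$ and $B_0=I/2$, so that $S=\frac12M^TZ+\Omega$. We use only laws of $M$ for which the singular values of $M/\sqrt m$ lie in $[0.9,1.1]$ with probability $1-o(1)$. The system then belongs to $\mathcal C(n,m,r)$.

Let $a$ be a unit eigenvector of $SS^T$ for its least eigenvalue, and put $b=\sqrt m\,M(M^TM)^{-1}a$. If the estimator succeeds, then $\operatorname{Re}\widehat G(1)b$ is within $1/9$ of $Bb=Ua/2$. Its direction $y$ then satisfies $y^TUa\ge0.9$. By Lemma \ref{lem3}(a), success with probability $0.9$ is thus impossible whenever
\begin{equation}\label{fail}
\mathbb P[\lambda_{\min}(SS^T)\le n/36]\ge1/2 .
\end{equation}

First take $k=r$ and a fixed orthonormal $M/\sqrt m$. Then $\E\lambda_{\min}(SS^T)\le\E\|S\|_\F^2/r\le3mN/r$, so \eqref{fail} holds for $N\le c\,rn/m$. Next take $k=1$ and $M/\sqrt m$ uniform on the sphere. An open-loop experiment has $\E\|S\|_\F^2\le3N$, so \eqref{fail} holds for $N\le cn$. Together with Step 2, this proves the claim about $N_{\rm ol}$.

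\emph{Step 4: the term $\sqrt{rn\log n}$.} Put $\rho=\sqrt{n/r}\ge n^{1/20}$. By Steps 2 and 3, we may assume
\[
r\rho/\sqrt{\log n}\le m\le r\rho\sqrt{\log n}.
\]
Take $k=r$, $M$ standard Gaussian, and $N=\lfloor r\rho\sqrt{\log n}/20\rfloor$.

Fix $t\le N$, and let $Z,S,\Omega,\cW,\cF$ refer to the first $t-1$ samples. Let $Q$ project onto the span of $z_t$ and the eigenvectors of $\Lambda_{t-1}$ with eigenvalue above $\sqrt\rho$. Put $P=I-Q$. Then $\rank Q\le1+N/\sqrt\rho$ and $\|PZ\|^2\le\sqrt\rho$.

For a unit $a\in\R^r$, sum \eqref{key} over $h_i=Pe_ia^T$, $i\le m$. Here $H_i=\frac12ae_i^TPZ$, so $\sum_i\|H_i\|_\F^2\le N/4$ and $\|H_i^TS\|_\F=\|H_i\|_\F\|S^Ta\|$. Also $\sum_i\langle M,h_i\rangle^2=\|Ma\|^2-\|QMa\|^2$. We obtain
\begin{equation}\label{cond}
\|QMa\|^2\le\rank Q+\E\Big[\|M^TM-mI\|+N\|\nu\cW^{-1}-I\|+N\nu\|\cW^{-1}\|^2\|S^Ta\|^2\,\Big|\,\cG\Big].
\end{equation}
By continuity this holds for all $a$ simultaneously. Moreover,
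\[
\|S^Ta\|^2\le\|Z^TQMa\|^2+\sqrt\rho\,\|M\|^2+2\|\Omega\|^2,
\]
and the first term on the right is $\cG$-measurable.

By Lemma \ref{lem1}, outside an event whose probability is smaller than any prescribed power of $1/n$,
\[
\|M^TM-mI\|\le C\sqrt{mr\log n},\quad\|\nu\cW^{-1}-I\|\le C\sqrt{N/n},\quad\nu\|\cW^{-1}\|^2\le\frac2n,\quad\|\Omega\|^2\le CN .
\]
The supremum over $a$ of the integrand in \eqref{cond} has second moment polynomial in $n$. By the Cauchy--Schwarz and Markov inequalities, with probability $1-o(1)$ the exceptional event contributes at most $1$ to \eqref{cond} for every $t\le N$. Each of
\[
N/\sqrt\rho,\qquad\sqrt{mr\log n},\qquad N^{3/2}/\sqrt n,\qquad N\sqrt\rho\,m/n,\qquad N^2/n
\]
is at most $r\sqrt\rho\log n$. Finally, $\|Z^TQMa\|^2\le2\|Z^TMa\|^2+2\sqrt\rho\|M\|^2$. Therefore, with probability $1-o(1)$, for every $t\le N$,
\[
M^TQM\preceq\frac{4N}nM^T\Lambda_{t-1}M+Cr\sqrt\rho\,(\log n)I\preceq\frac{4N}n\Sigma_{t-1},
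\qquad\Sigma_t:=n\rho^{-1/4}I+M^T\Lambda_tM .
\]
Since $Qz_t=z_t$, it follows that
\[
\frac{\det\Sigma_t}{\det\Sigma_{t-1}}=1+\|\Sigma_{t-1}^{-1/2}M^TQz_t\|^2\le1+\frac{4N}n\|z_t\|^2 .
\]
Multiplying over $t$ gives
\[
\lambda_{\min}(\Sigma_N)\le(\det\Sigma_N)^{1/r}\le n\rho^{-1/4}e^{4N^2/(rn)}\le n^{1-1/80+1/100}=o(n).
\]
For the full experiment, $SS^T\preceq\Sigma_N+2\Omega\Omega^T$ and $\|\Omega\|^2=o_P(n)$. Hence \eqref{fail} holds. \qed

\begin{remark}
The matrix $A$ itself needs order $n$ samples under every design. Take $k=1$, $A_0=\varrho$ and $B_0=0$ in \eqref{random}. Then $\E\|S\|_\F^2\le CN$, and Lemma \ref{lem3}(a) shows that $U$ stays hidden when $N\ll n$. This is why we estimate the transfer function.
\end{remark}

\subsection{Peak Gain and the Sharp Threshold}

We now fix the size $(k,d)$ of the core and find the constant in front of $\sqrt{n\log n}$. A core is \emph{stable} if $A_0$ has spectral radius less than one.

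\begin{definition}\label{def2}
(Irreducibility and real gain). A core with $B_0\ne0$ is \emph{irreducible} if the matrices
\[
C_{ij}=(A_0^iB_0)^TA_0^jB_0,\qquad0\le i,j<k,
\]
have no common invariant subspace other than $0$ and $\R^d$. The \emph{real gain} of a stable core is $\gamma_\R=\max\|a^TG_0b\|_\infty$, where $a,b$ range over real unit vectors.
\end{definition}

\begin{remark}\label{rem2}
Irreducibility says that the inputs cannot be split into two orthogonal groups that drive orthogonal parts of the state space. It is automatic for $d=1$, and it is an open condition because Grassmannians are compact. It implies that $C_{00}$ is invertible, since $\ker B_0$ is invariant.

Separating real and imaginary parts gives $\frac12\|G_0\|_\infty\le\gamma_\R\le\|G_0\|_\infty$. The right inequality is an equality when the gain peaks at $\lambda=\pm1$. This happens in each of the following cases.
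\begin{itemize}
\item $\rank[A,B]=1$, since then $G(\lambda)=B/(\lambda-\tr A)$.
\item $A$ and $B$ have nonnegative entries, since then $|G(\lambda)|\le G(1)$ entrywise.
\item $A$ is symmetric, since then $\|G(e^{i\theta})b\|^2$ is convex in $\cos\theta$ for every $b$.
\end{itemize}
\end{remark}

\begin{theorem}\label{th2}
Fix $\varepsilon,\gamma>0$ and a compact set $\mathcal K$ of stable irreducible cores with $\gamma_\R\ge\gamma$. Let $m\gg\sqrt{n/\log n}$. For large $n$ there are an experiment with at most
\[
(1+\varepsilon)\frac{\sqrt{2n\log n}}{\gamma^2}
\]
samples and an estimator, depending only on $(\mathcal K,\gamma,\varepsilon,n,m)$, such that
\[
\min_{R\in O(m)}\|\widehat G-GR\|_\infty\le\varepsilon
\]
with probability $1-o(1)$, uniformly over all systems with a core in $\mathcal K$. If also $m\ll\sqrt{n\log n}$, then this holds with $R=I$.
\end{theorem}

\noindent{\bf Proof.} By compactness, all these systems obey common bounds $K,\varrho$. Fix a small $\delta>0$.

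\emph{Step 1: reducing the number of inputs.} Let $\Pi\in\R^{m\times m'}$ be a uniformly random orthonormal matrix, and use inputs $u=\sqrt{m/m'}\,\Pi u'$. This gives a system with $m'$ inputs and preserves \eqref{energy}. The matrix $V$ is replaced by $V'=\sqrt{m/m'}\,\Pi^TV$. If $m'\to\infty$, then $V'^TV'=I+o_P(1)$. The new core is therefore within $o_P(1)$ of the old one. The new transfer function, padded with zero columns, is $GR+o_P(1)$ for some $R\in O(m)$.

Take $m'=\min\{m,\lfloor\sqrt n\rfloor\}$, enlarge $\mathcal K$ slightly and decrease $\gamma$ slightly. The first assertion then follows from the second. From now on $\sqrt{n/\log n}\ll m\ll\sqrt{n\log n}$.

\emph{Step 2: choosing a waveform.} The maximum of $\|\Theta\|$ over waveforms of length $L$ equals the maximum, over real unit $a,b$, of the norm of the $L\times L$ lower triangular Toeplitz matrix $(a^TA_0^{t-s}B_0b)_{s\le t}$. This increases to $\gamma_\R$ as $L\to\infty$, uniformly on $\mathcal K$ by Dini's theorem. Hence a fixed finite list of waveforms contains, for each core, one with $\|\Theta\|\ge(1-\delta)\gamma$.

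For each waveform on the list, reduce to $m'=\lceil\log^{1/4}n\rceil$ inputs as in Step 1, and scan with duration $D'\asymp\sqrt n\log^{1/4}n$. If $\Theta'$ is the reduced matrix, Lemma \ref{lem1} gives
\[
Y^TY=nI+D'\Theta'^T\Theta'+\mathcal O_P(\sqrt{nm'}).
\]
Thus $(\|Y\|^2-n)/D'=\|\Theta\|^2+o_P(1)$. Select the waveform with the largest estimate. With probability $1-o(1)$, its matrix satisfies $\|\Theta\|\ge\gamma_1:=(1-2\delta)\gamma$. This step uses $o(\sqrt{n\log n})$ samples. We condition on its outcome and return to all $m$ inputs.

\emph{Step 3: closing the loop.} Up to rounding, put
\[
D=\frac{\sqrt{n\log n/2}}{\gamma_1^2},\qquad\tau=\frac{\delta^2n}{D\gamma_1^4},\qquad
J=\Big\lceil\frac{\log n}{2(1-2\delta)\log(1+\delta^2)}\Big\rceil,\qquad\beta=(1+\delta^2)^{(1+\delta)/2}.
\]
Scan $\Theta$ with duration $D$, obtaining $Y=\sqrt D\,\Theta+\Xi$. Start from $z_0=0$. Query $\Theta$ at $z_j$ with duration $\tau$, obtain $y_j$, and set
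\[
z_{j+1}=\frac1\beta\Big(z_j+\frac{\delta\,Y^Ty_j}{\sqrt{nm}}\Big).
\]
Stop and return $z_j$ as soon as $\|z_{j+1}\|>1$. Give up after $J$ queries. For large $n$, the cost is at most
\[
D+J\tau=(1+\mathcal O(\delta))\sqrt{2n\log n}/\gamma^2 .
\]

Let $s=\sqrt{\tau D/n}$, which is bounded and at least $\delta/\gamma_1^2$. The recursion reads
\begin{equation}\label{loop}
\beta z_{j+1}=z_j+\delta s\,\Theta^T\Theta z_j+\delta s\,\Xi^T\Theta z_j/\sqrt D+\delta\varphi_j .
\end{equation}
Given $Y$, the $\varphi_j$ are independent $\mathcal N(0,Y^T\Gamma Y/(nm))$, and we may regard all $J$ of them as drawn in advance. Since $m\ll D\ll n$, we have $\|Y^T\Gamma Y/n-I\|=o_P(1)$ and $\|\Xi^TU\|=o_P(\sqrt D)$.

As $m\ge n^{1/3}$ and $J\le C\log n$, Gaussian concentration gives $\|z_j+\delta\varphi_j\|^2\le1+\delta^2+o_P(1)$ simultaneously for all queries made. If the loop stops at $j$, then \eqref{loop} yields
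\[
\beta\le\sqrt{1+\delta^2}+C\|\Theta z_j\|+o_P(1).
\]
Since $\beta>\sqrt{1+\delta^2}$, a returned vector $z$ satisfies $\|V^Tz\|\ge c$, except with probability $o(1)$.

It remains to show that the loop stops. Let $v$ be a top right singular vector of $\Theta$, and put
\[
\mu=(1+\delta s\|\Theta\|^2)/\beta\ge(1+\delta^2)^{(1-\delta)/2}>1 .
\]
Since $\|U^T\Xi v\|=\mathcal O_P(1)$, equation \eqref{loop} gives
\[
v^Tz_{j+1}=\mu\,v^Tz_j+(\delta/\beta)\,v^T\varphi_j+\mathcal O_P(D^{-1/2})
\]
uniformly in $j$. If the loop has not stopped after $J$ queries, then $|v^Tz_J|\le1$. Dividing the solution of this recursion by $\mu^{J-1}$, we get
\[
\frac\delta\beta\Big|\sum_{j<J}\mu^{-j}v^T\varphi_j\Big|\le\mu^{1-J}+\mathcal O_P(D^{-1/2}).
\]
The right side is $o_P(m^{-1/2})$, because $\mu^J\ge n^{(1-\delta)/(4-8\delta)}\gg\sqrt m$ and $D\gg m$. Given $Y$, the sum on the left is Gaussian with variance at least $(1-o_P(1))/m$. This event therefore has probability $o(1)$.

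\emph{Step 4: from one direction to the whole system.} Choose $D_1$ with $m+n/m\ll D_1\ll\sqrt{n\log n}$. A query with duration $D_1$ evaluates $A^jBz$, for bounded $z$, with error $\mathcal O_P(\sqrt{n/(mD_1)})$. A fresh scan with duration $D_1$ evaluates $(A^iB)^Ty$, for bounded $y$, with error $\mathcal O_P(\sqrt{m/D_1})$. We can thus apply $VC_{ij}V^T$ to a bounded vector with error $o_P(1)$.

Apply every product of between $1$ and $d$ of these matrices to the vector $z$ from Step 3. The number of products is bounded. The exact results span the column space of $V$. Indeed, $C_{00}V^Tz\ne0$, and the span grows strictly with the permitted length until it is invariant. By compactness, the matrix of exact results has $d^{th}$ singular value at least $c$. The $d$ leading left singular vectors $\widehat V$ of the computed matrix therefore satisfy $\|V-\widehat V\widehat V^TV\|=o_P(1)$.

Now apply Lemma \ref{lem2}, with $\alpha\to0$ slowly. This step uses $o(\sqrt{n\log n})$ samples. Taking $\delta$ small completes the proof. \qed

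\medskip
For the converse, fix a stable core with $\gamma:=\|G_0\|_\infty>0$, and use \eqref{random} with $M$ standard Gaussian. Parseval's identity, applied between successive restarts, gives
\begin{equation}\label{parseval}
\|\cH(h)\|_\F\le\gamma\|h^TZ\|_\F,\qquad\|S_0\|_\F\le C\|\Omega\|_\F .
\end{equation}
Put $\kappa=(\log n)/\sqrt n$. The next lemma bounds how well the data can align a few input directions with $M$.

\begin{lemma}\label{lem4}
Let $N\asymp\sqrt{n\log n}$, and let $N_1\asymp N$ be deterministic. Let $0\preceq Q\preceq I$ be $\cF$-measurable, and put $P=I-Q$. Suppose that always
\[
\tr Q\le\kappa N,\qquad\|P^{1/2}Z\|^2\le1/\kappa,\qquad\|P^{1/2}Z\|_\F^2\le N_1 .
\]
Then
\[
\E\tr(M^TQM)\le C\log^2n+(1+o(1))\frac{\gamma^2N_1}n\,\E\|S\|_\F^2 .
\]
\end{lemma}

\noindent{\bf Proof.} See Appendix \ref{appB}. \qed

\begin{theorem}\label{th3}
Fix $\varepsilon\in(0,1)$ and a stable core with $B_0\ne0$. Draw the system from \eqref{random} with $M$ standard Gaussian and $m$ arbitrary. For every experiment with
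\[
N\le(1-\varepsilon)\frac{\sqrt{2n\log n}}{\|G_0\|_\infty^2}
\]
samples, every unit vector $y$ computed from the data satisfies $\|U^Ty\|=o_P(1)$. If $m\to\infty$, then every estimator satisfies
\[
\min_{R\in O(m)}\|\widehat G-GR\|_\infty\ge\tfrac12\|G_0\|_\infty-o_P(1).
\]
\end{theorem}

\noindent{\bf Proof.} Pad the experiment to the largest permitted $N$. By Lemma \ref{lem3}(a), the first claim follows once we show $\E\|S\|_\F^2=o(n)$.

\emph{Step 1: splitting the energy.} Define
\[
P_t=(I+\kappa\Lambda_t)^{-1},\quad Q_t=I-P_t,\quad\pi_t=z_t^TP_tz_t,\quad\theta_t=z_t^TQ_tz_t,\quad g_t=\tr(M^TQ_tM).
\]
Here $\pi_t$ is the energy spent on little-used directions and $\theta_t$ the energy spent on heavily used ones. Both are known before $x_t$ is observed, and $\sum_t(\pi_t+\theta_t)\le N$.

Fix a small $\delta$ with $1/\delta$ an integer. On every outcome, some $N_1\in\{\delta N,2\delta N,\dots,N\}$ satisfies
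\begin{equation}\label{split}
\sum_t\pi_t\le N_1,\qquad\sum_t\theta_t\le N_2:=(1+\delta)N-N_1 .
\end{equation}
For each $N_1$, modify the experiment by setting all inputs to zero from the first time that \eqref{split} would be violated. On every outcome the original experiment coincides with one of these $1/\delta$ modifications. It therefore suffices to treat an experiment that always obeys \eqref{split} with one fixed $N_1$.

The Sherman--Morrison formula gives $P_{t-1}-P_t\succeq\kappa P_tz_tz_t^TP_t$. Hence $g_t$ is nondecreasing, and $\sum_{i\le t}\|M^TP_iz_i\|^2\le g_t/\kappa$. Also $\|M^TQ_iz_i\|^2\le\theta_ig_i$. Since $z_i=Q_iz_i+P_iz_i$,
\begin{equation}\label{path}
\Big(\sum_{i<t}\|M^Tz_i\|^2\Big)^{1/2}\le\Big(\sum_{i<t}\theta_ig_i\Big)^{1/2}+(g_t/\kappa)^{1/2}.
\end{equation}

\emph{Step 2: an integral inequality.} Put $z_{N+1}=0$. For $0\le x\le N_2$, let $t(x)$ be the first $t$ with $\theta_1+\dots+\theta_t>x$, or $N+1$ if there is none. Put $\phi(x)=\E g_{t(x)}$, which is nondecreasing and at most $md$. Note that
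\[
\sum_{i<t(x)}\theta_ig_i\le\int_0^xg_{t(x')}\,dx'.
\]
Consider the truncated experiment whose inputs are zero from time $t(x)$ on, and write $Z^x,S^x$ for its matrices. By \eqref{parseval} and \eqref{path},
\begin{equation}\label{signal}
\E\|S^x\|_\F^2\le(1+\delta)\gamma^2\int_0^x\phi(x')\,dx'+C\big(\phi(x)/\kappa+N\big).
\end{equation}

The two experiments agree before time $t(x)$. So $Q=Q_{t(x)}$ is a function of the data of the truncated experiment. It meets the hypotheses of Lemma \ref{lem4}. Indeed, $Q\preceq\kappa\Lambda_{t(x)}$ and $Z^x(Z^x)^T\preceq\Lambda_{t(x)}$ give the first two. Since $P_t$ is nonincreasing, $\|P_{t(x)}^{1/2}Z^x\|_\F^2\le\sum_t\pi_t\le N_1$ gives the third.

Insert \eqref{signal} into Lemma \ref{lem4}. As $N/(n\kappa)\to0$, the term containing $\phi(x)/\kappa$ can be absorbed on the left. As $N^2/n\le C\log n$, for large $n$ we get
\[
\phi(x)\le C\log^2n+(1+2\delta)\frac{\gamma^4N_1}n\int_0^x\phi(x')\,dx' .
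\]
Now $N_1N_2\le(1+\delta)^2N^2/4$. For $\delta$ small, Gronwall's inequality therefore yields
\[
\phi(N_2)\le C(\log^2n)\exp\Big((1+2\delta)(1+\delta)^2\frac{\gamma^4N^2}{4n}\Big)\le C(\log^2n)\,n^{(1-\varepsilon)/2}.
\]
At $x=N_2$ nothing is truncated. Hence \eqref{signal} gives $\E\|S\|_\F^2\le CN(1+\phi(N_2))=o(n)$.

\emph{Step 3: the estimation error.} Let $G_0$ attain its peak at $\lambda_0$, and let $y$ be a top left singular vector of $\widehat G(\lambda_0)$. The first claim, applied to the real and imaginary parts of $y$, gives $\|y^*G(\lambda_0)\|=o_P(1)$. So, for every $R$, the error is at least $\|\widehat G(\lambda_0)\|-o_P(1)$. Since $M^TM/m=I+o_P(1)$, it is also at least $\gamma-\|\widehat G(\lambda_0)\|-o_P(1)$. Averaging the two bounds proves the second claim. \qed

\medskip
When $m\to\infty$, the random system in Theorem \ref{th3} has a core within $o_P(1)$ of $(A_0,B_0)$. Applying Theorem \ref{th2} to a small compact neighbourhood of that core gives the following result.

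\begin{corollary}\label{cor1}
Fix $\varepsilon\in(0,1)$ and a stable irreducible core with $\gamma_\R=\|G_0\|_\infty$. Let $\sqrt{n/\log n}\ll m\ll\sqrt{n\log n}$, draw the system as in Theorem \ref{th3}, and put
\[
N_*=\frac{\sqrt{2n\log n}}{\|G_0\|_\infty^2}.
\]
With $(1+\varepsilon)N_*$ samples, some experiment and estimator achieve $\|\widehat G-G\|_\infty\le\varepsilon$ with probability $1-o(1)$. With $(1-\varepsilon)N_*$ samples, every experiment and estimator have error at least $\frac12\|G_0\|_\infty-o_P(1)$. If the error is measured up to a rotation of the inputs, the same holds for every $m\gg\sqrt{n/\log n}$.
\end{corollary}

A rotation of the inputs changes neither the controllability Gramian nor the singular values of the frequency response. For these systems, such quantities can thus be estimated from order $\sqrt{n\log n}$ samples even when $m$ is much larger than that. If $\gamma_\R<\|G_0\|_\infty$, Remark \ref{rem2} shows that the constants in Theorems \ref{th2} and \ref{th3} differ by a factor of at most four.

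\section{Discussions}\label{sec4}

We have found the sample size needed to identify the transfer function of a stable low-rank system at a fixed accuracy. Under open-loop inputs, low rank does not reduce its order below $n+m$. Under adaptive inputs of the same energy, the order is \eqref{rate}. The last term has the same explanation in the upper and lower bounds. For fixed rank and gain $\gamma$, $N_1$ exploring samples allow a loop in which the signal energy grows at rate $\gamma^4N_1/n$. It must grow by a factor of about $\sqrt n$ during the remaining $N_2$ samples. Thus $\gamma^4N_1N_2/n$ must reach $\frac12\log n$, and an even split is best.

Several questions remain. We have not found the exact constant for reducible cores, for growing rank, or when $\gamma_\R<\|G_0\|_\infty$. The constants in Theorem \ref{th1} depend on the accuracy and on the stability bounds, and we make no claim about their optimal form. Our experiments use restarts, although the lower bounds also cover a single trajectory. Unknown noise covariance, non-Gaussian noise and unstable systems are not treated.

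\appendix

\section{Proof of Lemma \ref{lem3}}\label{appA}

Condition on $(M,\Omega)$, and suppose first that $S$ is deterministic. The joint law of $U$ and $X=US+U_\perp W$ is invariant under left multiplication by $O(n)$. This has two consequences.

First, given $X$, the matrix $U$ is uniform subject to $U^TX=S$. That is, its law is invariant under the orthogonal maps that fix the columns of $X$.

Second, the law of $X$ given $X^TX$ does not depend on $S$. Also $X^TX=S^TS+\cW$, where $\cW$ has the Wishart density proportional to $(\det\cW)^{\nu/2}e^{-\tr\cW/2}$. So the density of $X$ is a factor free of $S$ times
\[
\mathcal L=\det(X^TX-S^TS)^{\nu/2}\,e^{\|S\|_\F^2/2}\,\mathbf 1\{X^TX\succ S^TS\}.
\]

In an adaptive experiment, $s_t$ is a function of $x_1,\dots,x_{t-1}$ once $(M,\Omega)$ is fixed. Given $U$ and the past, $x_t-Us_t$ is standard Gaussian on the orthogonal complement of $U$. By induction on $t$, the conditional laws of $x_t$ given the past, and of $U$ given $x_1,\dots,x_t$, are those of the deterministic case at the realized $s_1,\dots,s_t$. Multiplying the conditional densities shows that both consequences remain valid, with $S=\cH(M)+S_0$.

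(a) Let $P_X$ project onto the column space of $X$. Then
\[
\|P_XUa\|^2=a^TS(X^TX)^{-1}S^Ta\le\|S^Ta\|^2/\sigma_N(W)^2 .
\]
By Lemma \ref{lem1}, $\sigma_N(W)\ge\sqrt n/3$ with probability $1-o(1)$. By conditional invariance, $\E(y^T(I-P_X)Ua)^2\le1/(n-N)$. The claim follows.

(b) Given $\cF$, the density of $M$ is proportional to $e^{-\|M\|_\F^2/2}\mathcal L$. Since $\nu>4$, the function $\mathcal L$ of $S$ is twice continuously differentiable and compactly supported. Moving $M$ in the direction $h$ leaves $QM$ unchanged. Integrating by parts twice in this direction gives
\[
\E\big[\langle M,h\rangle^2-\|h\|_\F^2\,\big|\,\cG\big]=\E\big[\partial_h^2\mathcal L/\mathcal L\,\big|\,\cG\big]\ge\E\big[\partial_h^2\log\mathcal L\,\big|\,\cG\big].
\]
At the true $M$ we have $X^TX-S^TS=\cW$. Direct differentiation gives
\[
-\partial_h^2\log\mathcal L=\tr H(\nu\cW^{-1}-I)H^T+\frac\nu2\big\|\cW^{-1/2}(H^TS+S^TH)\cW^{-1/2}\big\|_\F^2 ,
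\]
which proves \eqref{key}. \qed

\section{Proof of Lemma \ref{lem4}}\label{appB}

Apply \eqref{key} with $\cG=\cF$ to $h_{ij}=P^{1/2}e_ie_j^T$, for $i\le m$ and $j\le d$, and put $H_{ij}=\cH(h_{ij})$. Sum over $i,j$ and take expectations. Since $\E\|M\|_\F^2=md$, the left side becomes
\[
\E\big[d\tr P-\tr(M^TPM)\big]=\E\tr(M^TQM)-d\,\E\tr Q .
\]
Here $d\tr Q\le C\log^{3/2}n$. We bound the two terms on the right side of \eqref{key} separately.

\emph{The second term.} For every $H$,
\[
\tfrac12\|H^TS+S^TH\|_\F^2=\|H^TS\|_\F^2+\tr\big((HS^T)^2\big)\le\|H^TS\|_\F^2+\|HS^T\|_\F^2 .
\]
For $a\in\R^k$, the rows $a^TH_{ij}$, $j\le d$, form the response of the single-input system $G_0^Ta$ to the $i^{th}$ row of $P^{1/2}Z$. This system has gain at most $\gamma\|a\|$. Hence $\sum_{i,j}\|H_{ij}^Ta\|^2\le\gamma^2N_1\|a\|^2$. Summing over the columns $a$ of $S$ gives
\[
\sum_{i,j}\|H_{ij}^TS\|_\F^2\le\gamma^2N_1\|S\|_\F^2 .
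\]
By \eqref{parseval}, the map $h\mapsto\cH(P^{1/2}h)$ has norm at most $\gamma/\sqrt\kappa$, and so does its adjoint. Therefore
\[
\sum_{i,j}\|H_{ij}S^T\|_\F^2=\sum_{a,b\le k}\sum_{i,j}\langle H_{ij},e_ae_b^TS\rangle^2\le\frac{k\gamma^2}\kappa\|S\|_\F^2=o(N_1)\|S\|_\F^2 .
\]

By Lemma \ref{lem1}, $\nu\|\cW^{-1}\|^2\le(1+o(1))/n$ outside an event of probability $2e^{-N}$. This event contributes $o(1)$ by H\"older's inequality, because the fixed moments of $\|\cW^{-1}\|$ and $\|S\|_\F$ are at most polynomial in $n$. For $S$ this holds whatever $m$ is. Indeed, the images under $M^T$ of the successively orthonormalized inputs are independent standard Gaussian vectors, so $\|M^TZ\|_\F^2$ is stochastically dominated by $N\chi^2_{Nd}$. The second term thus contributes at most
\[
(1+o(1))\frac{\gamma^2N_1}n\E\|S\|_\F^2+o(1).
\]

\emph{The first term.} Put $n'=n-k$ and $\overline\cW=\cW/n'$. Since $\nu\le n'$,
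\[
\nu\cW^{-1}-I\preceq(I-\overline\cW)+(I-\overline\cW)^2\,\overline\cW^{-1}.
\]
The last matrix has mean operator norm at most $CN/n$ by Lemma \ref{lem1}. Since $\sum_{i,j}\|H_{ij}\|_\F^2\le CN$, it contributes at most $CN^2/n\le C\log n$.

Let $\cH_t\in\R^{k\times md}$ represent the map from $h$ to the $t^{th}$ column of $\cH(h)$. It is determined before $W_t$ is drawn, and $\sum_t\|\cH_t\|_\F^2\le CN$ by \eqref{parseval}. The matrix $I-\overline\cW$ contributes $-\E\tr((P\otimes I_d)\Psi)/n'$, where
\[
\Psi=\sum_{s,t}(\cW-n'I)_{st}\,\cH_s^T\cH_t .
\]
Put $F_{i,t}=\sum_{s\le t}W_{is}\cH_s$. Then $\Psi$ is the sum over $t$ of the martingale differences
\[
\sum_{i\le n'}W_{it}\big(F_{i,t-1}^T\cH_t+\cH_t^TF_{i,t-1}\big)+\big(\|W_t\|^2-n'\big)\cH_t^T\cH_t .
\]
Both the Frobenius norm and the trace of this difference have conditional second moment at most
\[
4\|\cH_t\|_\F^2\sum_i\|F_{i,t-1}\|_\F^2+2n\|\cH_t\|_\F^4 .
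\]
Doob's inequality gives $\E\max_t\sum_i\|F_{i,t}\|_\F^2\le CnN$. Hence $\E\|\Psi\|_\F^2+\E(\tr\Psi)^2\le CnN^2$. Finally, since $P=I-Q$ and $\|Q\|_\F^2\le\tr Q\le\kappa N$,
\[
|\tr((P\otimes I_d)\Psi)|\le|\tr\Psi|+\sqrt{d\kappa N}\,\|\Psi\|_\F .
\]
This part therefore contributes at most $C\sqrt{\kappa N}\,N/\sqrt n\le C\log^2n$. Adding the bounds proves the lemma. \qed

\end{document}
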